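# Herding for Densely Connected Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herded Gibbs sampling is deterministic and has error $O(1/T)$ on fully connected models, but its memory and its error constant are exponential in the number $N$ of variables. We show that far fewer statistics need to be matched. For well-conditioned log-concave models built from ridge functions, a Langevin chain returns accurate averages once its driving noise matches the Gaussian moments up to a polylogarithmic degree. This gives a deterministic quasi-polynomial-time approximation scheme for the partition function of every Boltzmann machine whose couplings have their spectrum in an interval of length $1-\delta$. Beyond length $1$ the problem is known to be NP-hard. It also gives a herding sampler for these machines with polynomial memory and marginal error $\mathrm{poly}(N)/T$. Whether polynomial time is attainable remains open.

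## 1 Introduction

Markov chain Monte Carlo now comes with polynomial-time guarantees for many models in which every variable interacts with every other. Deterministic inference lags far behind on these models. The standard example is the Boltzmann machine
$$\pi(x)=\frac1Z\exp\Big(\tfrac12x^\top Jx+h^\top x\Big),\qquad x\in\{-1,1\}^N,\tag{1}$$
with $J$ symmetric. Call the difference between the largest and smallest eigenvalues of $J$ its *spectral width*. If the width is at most $1-\delta$, the Gibbs sampler mixes in polynomial time for every field $h$ [12]. For any fixed width above $1$, approximating $Z$ is NP-hard [14]. The threshold for randomized algorithms is therefore known. We know of no deterministic algorithm that approximates $Z$ even in subexponential time under a constant bound on the width alone, however small the constant.

Existing deterministic methods rely on other hypotheses. Correlation decay [26] applies to graphs of bounded degree, and Yin and Zhang [29] recently removed the degree bound for several benchmark spin systems. Barvinok and Barvinok [1] obtain quasi-polynomial time when the absolute row sums of $J$ are bounded away from one. In a dense machine with couplings of both signs, these sums can be of order $\sqrt N$ while the width stays small. Bencs et al. [4] obtain quasi-polynomial time for typical instances of mean-field spin glasses, using the randomness of the couplings.

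Herding [27] offers a different route, which is to replace randomness by moment matching. Given features $\phi$ with target mean $\mu$, it selects points through
$$x^{(t)}=\arg\max_x\langle w^{(t-1)},\phi(x)\rangle,\qquad w^{(t)}=w^{(t-1)}+\mu-\phi(x^{(t)}),\tag{2}$$
so as to make $|\mu-T^{-1}\sum_t\phi(x^{(t)})|$ small. Bornn et al. [6] applied (2) to the full conditionals of an unnormalized distribution. They proved that the resulting *herded Gibbs* sampler converges at rate $O(1/T)$ on fully connected models. It keeps $N2^{N-1}$ weights, and the constant in their rate is exponential in $N$. Sharing weights saves memory but introduces bias [28]. Bornn et al. suggested that marginals should obey stronger bounds. They also asked for efficient herding algorithms for densely connected models, to be combined with Rao–Blackwellization.

In this paper we sum out the discrete variables and match moments of the *noise* that drives a chain on the remaining continuous ones. Our main theorem says that moments of polylogarithmic degree suffice, although the chain composes polynomially many nonlinear maps.

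Two consequences follow. First, $Z$ can be approximated deterministically in quasi-polynomial time for all couplings and fields, up to the hardness threshold. Second, there is a herding sampler for these machines whose memory and error constant are polynomial in $N$. The main theorem also covers continuous posteriors such as Bayesian logistic regression. These results remove randomness at quasi-polynomial cost. They do not give an algorithm that runs faster than randomized sampling.

## 2 Moment-Matched Sampling

A *ridge model* is a density $p(z)\propto e^{-V(z)}$ on $\mathbb R^N$ with
$$V(z)=\tfrac12|z|^2-\sum_{i=1}^MG_i(\langle a_i,z\rangle).\tag{3}$$
We write $A$ for the matrix with rows $a_i$, put $\sigma_i=G_i'$, and let $\sigma$ act on $\mathbb R^M$ coordinatewise. The matrix $A$ may be dense.

Boltzmann machines reduce to this form by the Gaussian integral trick [2, 30]. Adding a multiple of the identity to $J$ does not change $\pi$, so assume $J\succeq0$ and let $A=J^{1/2}$. Then $\pi$ is the $x$-marginal of the density proportional to $\exp(-|z|^2/2+\langle Az+h,x\rangle)$. Summing over $x$ gives (3), with
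$$G_i(t)=\log\cosh(h_i+t),\qquad \mathbb E_\pi x_i=\mathbb E_p\tanh(h_i+\langle a_i,z\rangle).\tag{4}$$

A *driver* is a vector $\xi=(\xi_0,\dots,\xi_{L-1})\in\mathbb R^n$, where $\xi_s\in\mathbb R^N$ and $n=NL$. It determines a Langevin trajectory
$$z_0=0,\qquad z_{s+1}=(1-\eta)z_s+\eta A^\top\sigma(Az_s)+\sqrt{2\eta}\,\xi_s.\tag{5}$$
Let $\phi_k(\xi)$ be the vector of orthonormal Hermite polynomials on $\mathbb R^n$ of total degrees $1,\dots,k$. Its Gaussian mean is $\mu=0$. For a list of drivers, the herding error for these features is
$$\Delta_k=\Big|\frac1T\sum_{t=1}^T\phi_k(\xi^{(t)})\Big|.\tag{6}$$
Algorithm 1 runs (5) on any list for which this error is small. The regularity parameter $\kappa$ and the degree $k$ are specified in Section 3.

> **Algorithm 1: Moment-matched Langevin sampling.**
>
> **Input:** a ridge model, its parameter $\kappa$, and an accuracy $\varepsilon$.
>
> Step 1: Set $\eta=\varepsilon^2/(256\kappa^6N)$ and $L=\lceil(\kappa/\eta)\log(4\kappa^3(M+N)/\varepsilon)\rceil$.
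>
> Step 2: Take drivers $\xi^{(1)},\dots,\xi^{(T)}$ with $2^k\Delta_k\le\varepsilon$.
>
> Step 3: Run (5) on each driver.
>
> **Output:** the endpoints $z^{(t)}=z_L(\xi^{(t)})$.

Algorithm 2 produces discrete samples from (1) and needs no horizon. It calls Algorithm 1 in Step 2, as described in Appendix C. Steps 3 and 4 are the update (2) with indicator features.

> **Algorithm 2: Herded sampling of a Boltzmann machine.**
>
> **Input:** $J$, $h$ and an order $1\le\ell\le N$. Put $m=2^\ell\binom N\ell+1$.
>
> Step 1: Let the measure $w$ place mass $2m$ on one arbitrary state.
>
> **For** $t=1,2,\dots$ repeat Steps 2 to 4.
>
> Step 2: If $t$ is a power of two, do the following. Compute a distribution $\hat\pi$ with at most $m$ atoms whose $\ell$-variable marginals are within total variation $1/(2t^2)$ of those of $\pi$. Replace $w$ by a nonnegative measure with at most $m$ atoms and unchanged $\ell$-variable marginals.
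>
> Step 3: Output $x^{(t)}=\arg\max_xw(x)$.
>
> Step 4: Add $\hat\pi$ to $w$, and subtract one from $w(x^{(t)})$.

Running times count real arithmetic operations and evaluations of the $\sigma_i$ and of elementary functions. Symmetric eigendecomposition is treated as a polynomial-time primitive.

## 3 Analysis

Our aim is to bound the error of Algorithm 1 by the herding error (6), with $k$ as small as possible. We use the following assumptions.

**Definition 1.** Let $\kappa\ge2$ be an integer. A function $f:\mathbb R\to\mathbb R$ is *$\kappa$-smooth* if $|f^{(j)}(t)|\le\kappa^jj!$ for all $t$ and all $j\ge1$. A ridge model is *$\kappa$-regular* if

- $A$ has operator norm at most $1$;
- each $\sigma_i$ is $\kappa$-smooth and $|\sigma_i(0)|\le\kappa$;
- $\nabla^2V\succeq I/\kappa$ everywhere.

Consider first a Gaussian target, for which the $\sigma_i$ are linear. Then $z_L$ is an affine function of the driver, and matching $k$ moments of the driver matches $k$ moments of $z_L$. If the $\sigma_i$ were polynomials of degree $d$, the same reasoning would call for about $d^L$ moments. The next theorem gives a bound that does not depend on $L$.

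**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, choose $\eta$ and $L$ as in Algorithm 1, and let*
$$k=\big\lceil(\kappa\log(2M/\varepsilon))^C\big\rceil.$$
*For every $\kappa$-regular ridge model, every $\kappa$-smooth $f$, every $b\in\mathbb R^N$ with $|b|\le1$, and every list of drivers,*
$$\Big|\frac1T\sum_{t=1}^Tf(\langle b,z^{(t)}\rangle)-\mathbb E_pf(\langle b,z\rangle)\Big|\le\varepsilon+2^k\Delta_k.$$

Lipschitz dependence on the driver could not give such a result. The distance from $\xi$ to a given list of $e^{o(n)}$ points is $1$-Lipschitz, vanishes on the list, and has Gaussian mean of order $\sqrt n$. The proof, given in Appendix A, uses the fact that the nonlinearity acts coordinatewise. This bounds every derivative of every intermediate quantity in Hilbert–Schmidt norm, independently of the dimension and of the time step.

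Each intermediate quantity is therefore close to a low-degree polynomial under Gaussian noise. We approximate each one separately, so degrees do not multiply along the chain. The remaining difficulty is that a short list of drivers could lie exactly where these approximations fail. We detect failure through quadratic relations among the approximating polynomials. The squared residuals of these relations have low degree, so moment matching forces them to be small on the list. Contraction of the chain then turns small residuals into a small error.

A suitable list of drivers can be written down without seeing the model.

**Corollary 2.** *There is an explicit list of $T=\exp\big((\kappa\log((M+N)/\varepsilon))^{O(1)}\big)$ drivers, depending only on $\kappa,M,N,\varepsilon$, for which the error in Theorem 1 is at most $2\varepsilon$. With this list, Algorithm 1 runs in time of the same form, and in working memory polynomial in $\kappa,M,N$ and $\log(1/\varepsilon)$.*

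For Boltzmann machines we can also allow $r$ large eigenvalues. This admits multimodal targets on which the Gibbs sampler mixes slowly.

**Theorem 3.** *Let $J$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and suppose that $\lambda_{r+1}-\lambda_N\le1-\delta$ for some $0\le r<N$ and $0<\delta\le1$. For every $h$ and every $0<\varepsilon\le1/2$, a deterministic algorithm computes $\hat Z$ with $|\hat Z/Z-1|\le\varepsilon$ in time*
$$\exp\Big(\big(\delta^{-1}\log(2N/\varepsilon)\big)^{O(1)}\Big)\cdot\Big(\frac{N(2+\lambda_1-\lambda_N)}{\varepsilon}\Big)^{O(r)}.$$

With $r=0$ this covers every machine of spectral width at most $1-\delta$. The time remains quasi-polynomial when $\delta=1/\mathrm{polylog}(N)$. By [14], the threshold $1$ cannot be raised unless NP has randomized quasi-polynomial-time algorithms.

Finally, let $P_T$ be the empirical distribution of the first $T$ outputs of Algorithm 2. A superscript $S$ denotes the marginal on a set $S$ of variables, and $d_v(\cdot)=\frac12\|\cdot\|_1$.

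**Theorem 4.** *Under the hypothesis of Theorem 3, with $N\ge2$, Algorithm 2 satisfies*
$$d_v(P_T^S-\pi^S)\le\frac{4N^\ell+3}{T}\qquad\text{for all }T\ge1\text{ and }|S|\le\ell.$$
*The first $T$ samples require $N^{O(\ell)}\log(2T)$ calls to the algorithm of Theorem 3, each with $\varepsilon\ge1/(9\cdot2^\ell NT^2)$, and $N^{O(\ell)}T$ further operations. In particular, for $r=0$ and fixed $\ell$ and $\delta$, the time is quasi-polynomial in $NT$ and the memory is polynomial in $N$ and $\log T$.*

## 4 Examples

We report no numerical experiments, since the degree $k$ given by the proof is too large for practical use. The following examples show the range of the hypotheses.

### 4.1 A Complete Graph with Mixed Signs

Let $J=\beta H/\sqrt N$, where $H$ is a Sylvester–Hadamard matrix. The absolute row sums of $J$ equal $\beta\sqrt N$, and there is no randomness in the couplings to exploit. The eigenvalues are $\pm\beta$, so Theorems 3 and 4 apply for every $\beta<1/2$ and every field.

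They apply in the same way to every restricted Boltzmann machine with $\pm1$ units whose weight matrix has operator norm bounded away from $1/2$ from below.

### 4.2 Spin Glasses

In the Sherrington–Kirkpatrick model the couplings are independent $\mathcal N(0,\beta^2/N)$ variables, and the width is $4\beta+o(1)$ with high probability. Our results hold for $\beta<1/4$ with arbitrary fields, including fields that depend on $J$. A ferromagnetic term of polynomially bounded strength can be added by taking $r=1$. The method of [4] reaches lower temperatures on typical instances of this model, whereas ours applies to every instance that passes an eigenvalue test.

### 4.3 Bayesian Logistic Regression

Take a standard Gaussian prior and a design matrix of operator norm at most $s$, where $s\ge1$. Absorb the labels into the rows and divide the rows by $s$. The posterior is then (3), with $\nabla^2V\succeq I$ and
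$$\sigma_i(t)=\tfrac s2\big(1-\tanh(st/2)\big).$$
Since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$, Cauchy's estimate gives
$$|\tanh^{(j)}(t)|\le(4/\pi)^jj!\,.\tag{7}$$
The model is therefore $\kappa$-regular with $\kappa=\max(2,\lceil s^2\rceil)$. The norm $s$ is bounded in the usual proportional regime, where $M\asymp N$ and the covariates are independent $\mathcal N(0,1/N)$ variables. There, Corollary 2 computes posterior means and predictive probabilities deterministically in quasi-polynomial time, for any labels.

## 5 Conclusions and Future Work

Herded Gibbs matches exponentially many conditional distributions on a fully connected model. We have shown that, up to the spectral threshold, it is enough to match moments of polylogarithmic degree in the driving noise.

The main gap is the running time. Our proof gives $k=\kappa^{O(1)}\log^{10}(2M/\varepsilon)$, and we have not optimized this exponent. A polynomial-time scheme would have to avoid matching all moments of growing degree. We also do not know whether the single-site Gibbs sampler, whose updates are discontinuous, can replace the Langevin chain.

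The work has ties to several other methods. Markov chain quasi-Monte Carlo also replaces the noise by a deterministic sequence. The guarantees in [8, 11, 20] concern consistency, drivers whose existence is shown probabilistically, or rates with dimension-dependent constants. Cubature on Wiener space [21] uses moment-matched drivers over short time intervals. Our use of polynomial majorants follows the work on bounded independence of Bazzi [3], Braverman [7], and Diakonikolas, Kane and Nelson [10]. In particular, the idea of detecting gate by gate where a polynomial approximation fails is in the spirit of [7]. It would be interesting to know whether the shorter pseudorandom generators from that area can drive (5).

## References

[1] A. Barvinok and N. Barvinok. More on zeros and approximation of the Ising partition function. *Forum Math. Sigma* 9, 2021.

[2] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276, 2019.

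[3] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.* 38, 2009.

[4] F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts. On zeros and algorithms for disordered systems: mean-field spin glasses. arXiv preprint, 2025.

[5] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[6] L. Bornn, Y. Chen, N. de Freitas, M. Eskelin, J. Fang and M. Welling. Herded Gibbs sampling. arXiv:1301.4168, 2013. Journal version in *JMLR* 17(10), 2016.

[7] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM* 57, 2010.

[8] S. Chen, J. Dick and A. B. Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. *Ann. Statist.* 39, 2011.

[9] A. S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Process. Appl.* 129, 2019.

[10] I. Diakonikolas, D. M. Kane and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

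[11] J. Dick, D. Rudolf and H. Zhu. Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. *Ann. Appl. Probab.* 26, 2016.

[12] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 2022.

[13] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178, 2020.

[14] A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. *APPROX/RANDOM*, 2024.

[15] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.

[17] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2, 1974.

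[18] F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

[19] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22, 2012.

[20] S. Liu. Langevin quasi-Monte Carlo. arXiv:2309.12664, 2023.

[21] T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A* 460, 2004.

[22] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[24] E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.* 83, 1956.

[25] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[26] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

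[27] M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

[28] H. Yamashita and H. Suzuki. Convergence analysis of herded-Gibbs-type sampling algorithms: effects of weight sharing. *Stat. Comput.* 29, 2019.

[29] Y. Yin and X. Zhang. Deterministic approximate counting beyond bounded degree. arXiv:2611.41741, 2026.

[30] Y. Zhang, C. Sutton, A. Storkey and Z. Ghahramani. Continuous relaxations for discrete Hamiltonian Monte Carlo. *NIPS*, 2012.

## A Proof of Theorem 1

We first bound the derivatives of the chain and deduce polynomial approximations in $L^4$. We then show how to check a single nonlinearity with low-degree polynomials. The last subsection combines these checks along the chain.

### A.1 Notation

- Unless marked otherwise, $\mathbb E$ and $\|\cdot\|_q$ refer to the standard Gaussian measure on $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants in $O(1)$ are absolute.

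- For smooth $u:\mathbb R^n\to\mathbb R^{n'}$, we view $D^ju(\xi)$ as a linear map from the Euclidean space $(\mathbb R^n)^{\otimes j}=\mathbb R^{n^j}$ to $\mathbb R^{n'}$, and put
$$[u]_j(\xi)=\|D^ju(\xi)\|/j!\,.$$
For scalar $u$, the norm $\|D^ju\|$ is the Hilbert–Schmidt norm of the derivative tensor.

- For $g\in L^2$, let $g_l$ be its Hermite component of degree $l$. For complex $|\rho|\le1$, let $U_\rho g=\sum_l\rho^lg_l$.

- For $e:\mathbb R^n\to\mathbb R$, define
$$\mathcal N_d(e)=\inf\Big\{\sum_l\|Q_l\|_2\ :\ |e(\xi)|\le\sum_l|Q_l(\xi)|\ \text{ for every }\xi\in\mathbb R^n\Big\},$$
over finite families of polynomials $Q_l$ of degree at most $d$. This functional is homogeneous, subadditive and monotone in $|e|$. It satisfies $\|e\|_2\le\mathcal N_d(e)$, with equality for polynomials of degree at most $d$.

- Let $\Psi(z)=z-\eta\nabla V(z)$, so that $z_{s+1}=\Psi(z_s)+\sqrt{2\eta}\,\xi_s$. Since $I/\kappa\preceq\nabla^2V\preceq2\kappa I$ and $\eta\le1/(2\kappa)$,
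$$\|D\Psi\|\le1-\eta/\kappa.\tag{8}$$

We use four standard Gaussian facts [5, 15, 23].

**(G1)** For real $|\rho|\le1$, the operator $U_\rho$ is a contraction on $L^q$ for $1\le q\le\infty$.

**(G2)** A Lipschitz function satisfies $\|u-\mathbb Eu\|_2\le\mathrm{Lip}(u)$, and $\|u-\mathbb Eu\|_q\le2\sqrt q\,\mathrm{Lip}(u)$ for $q\ge2$.

**(G3)** A polynomial of degree at most $d$ satisfies $\|Q\|_4\le3^{d/2}\|Q\|_2$.

**(G4)** If $g$ and its derivatives grow at most polynomially, then $\mathbb E\|D^jg\|^2=\sum_ll(l-1)\cdots(l-j+1)\|g_l\|_2^2$.

### A.2 Dimension-Free Derivative Bounds

**Lemma 5.** *Let $u:\mathbb R^n\to\mathbb R^{n'}$ be smooth, and let $\psi=(\psi_i)$ be smooth and act coordinatewise. At every point and for every $j\ge1$,*
$$[\psi\circ u]_j\le\sum_{r=1}^j\ \max_i\frac{|\psi_i^{(r)}(u_i)|}{r!}\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}[u]_{j_1}\cdots[u]_{j_r}.$$

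*Proof.* Let $C_r:(\mathbb R^{n'})^{\otimes r}\to\mathbb R^{n'}$ extract the diagonal of a tensor. Let $\Pi_j$ be the orthogonal projection of $(\mathbb R^n)^{\otimes j}$ onto the symmetric tensors. Then
$$\frac{D^j(\psi\circ u)}{j!}=\sum_{r=1}^j\operatorname{diag}\Big(\frac{\psi_i^{(r)}(u_i)}{r!}\Big)\sum_{j_1+\dots+j_r=j}C_r\Big(\frac{D^{j_1}u}{j_1!}\otimes\dots\otimes\frac{D^{j_r}u}{j_r!}\Big)\Pi_j.\tag{9}$$
Indeed, on $v^{\otimes j}$ both sides equal the $j$th Taylor coefficient of $t\mapsto\psi(u(\xi+tv))$. Such tensors span the symmetric tensors, and both sides vanish on the orthogonal complement. Now $\|C_r\|=\|\Pi_j\|=1$, and the operator norm is multiplicative under tensor products. $\square$

**Lemma 6.** *Let $\Lambda=6\kappa^4$. For all $s$ and $\xi$, we have $[z_s]_1\le\kappa$ and $[z_s]_j\le\Lambda^j$ for all $j\ge1$.*

*Proof.* Let $\beta_j=\sup_{s,\xi}[z_s]_j$. Since $z_s$ does not depend on $\xi_s$,
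$$Dz_{s+1}Dz_{s+1}^\top=D\Psi\,Dz_sDz_s^\top D\Psi^\top+2\eta I.$$
By (8), $\|Dz_{s+1}\|^2\le(1-\eta/\kappa)\|Dz_s\|^2+2\eta$. Hence $\beta_1^2\le2\kappa\le\kappa^2$.

For $j\ge2$, differentiate (5) and apply (9) to $\sigma(Az_s)$. The term $r=1$ combines with $(1-\eta)D^jz_s$ to give $D\Psi(z_s)D^jz_s$. Bounding the other terms as in Lemma 5, and using $\|A\|\le1$, we get
$$[z_{s+1}]_j\le(1-\eta/\kappa)[z_s]_j+\eta\sum_{r=2}^j\kappa^r\sum_{j_1+\dots+j_r=j}\beta_{j_1}\cdots\beta_{j_r}.$$
As $z_0=0$, it follows that
$$\beta_j\le\sum_{r=2}^j\kappa^{r+1}\sum_{j_1+\dots+j_r=j}\beta_{j_1}\cdots\beta_{j_r}.$$
Define $t_1=1$ and $t_j=\sum_{r\ge2}\sum_{j_1+\dots+j_r=j}t_{j_1}\cdots t_{j_r}$. Induction gives $\beta_j\le\kappa^{4j-3}t_j$, because $r+1+4j-3r\le4j-3$ for $r\ge2$. A second induction gives
$$\sum_{i\le j}6^{-i}t_i\le\frac16+\sum_{r\ge2}4^{-r}=\frac14.$$
Thus $t_j\le6^j$, which proves the lemma. $\square$

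### A.3 Polynomial Approximation in $L^4$

We will multiply approximating polynomials in pairs, so we need approximation in $L^4$. The second step below uses the holomorphic semigroup method developed for tail spaces in [22, 13].

**Lemma 7.** *Let $\Lambda'\ge2$. Suppose that $g:\mathbb R^n\to\mathbb R$ satisfies $[g]_i(\xi)\le B(\xi)\Lambda'^{\,i}$ for all $i\ge0$ and all $\xi$, where $B$ grows at most polynomially. For every integer $j\ge1$, there is a polynomial $P$ of degree $(\Lambda'j)^{O(1)}$ with*
$$\|g-P\|_4\le2^{1-j}\|B\|_6.$$

*Proof. Step 1: smoothing.* For $l\ge4j$ we have $l^{2j}\le4^j\,l(l-1)\cdots(l-2j+1)$. Treating $l<4j$ separately and using (G4),
$$\sum_ll^{2j}\|g_l\|_2^2\le\big((4j)^{2j}+4^j(2j\Lambda')^{4j}\big)\|B\|_2^2\le(9j^2\Lambda'^2)^{2j}\|B\|_6^2.$$
Put $\theta=1/(1152j^2\Lambda'^2)$, $\rho=1-\theta$ and $e=(I-U_\rho)^jg$. Since $1-\rho^l\le\theta l$, we have $\|e\|_2\le128^{-j}\|B\|_6$. By (G1), $\|e\|_6\le2^j\|B\|_6$. The Cauchy–Schwarz inequality gives $\|e\|_4^4\le\|e\|_2\|e\|_6^3$, so
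$$\|e\|_4\le2^{-j}\|B\|_6.$$
Expanding the binomial shows that $g-e=U_\rho v$, for a function $v$ with $\|v\|_4\le2^j\|B\|_6$.

*Step 2: approximating $U_\rho v$.* The operator $U_{\tanh\zeta}$ is an $L^2$ contraction for $|\operatorname{Im}\zeta|\le\pi/4$ and depends holomorphically on $\zeta$ inside this strip. For real $\zeta$ it is an $L^\infty$ contraction. Apply Stein's interpolation theorem [24] between the lines $\operatorname{Im}\zeta=0$ and $\operatorname{Im}\zeta=\alpha$, where $0<|\alpha|\le\pi/4$. It shows that the operator is an $L^4$ contraction on the line $\operatorname{Im}\zeta=\alpha/2$. So it is an $L^4$ contraction whenever $|\operatorname{Im}\zeta|\le\pi/8$.

Let $\chi(\omega)=\tanh(\frac12\operatorname{artanh}\omega)$. Since $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}\zeta|<\pi/4$, we have $\|U_{\chi(\omega)}v\|_4\le\|v\|_4$ for $|\omega|<1$. Expand
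$$U_{\chi(\omega)}v=\sum_l\chi(\omega)^lv_l=\sum_{i\ge0}\omega^iv^{[i]}.$$
Because $\chi(0)=0$ and $\chi$ has real coefficients, $v^{[i]}$ is a real polynomial of degree at most $i$. Cauchy's estimate, applied after pairing with bounded test functions, gives $\|v^{[i]}\|_4\le\|v\|_4$.

The point $\omega_0=2\rho/(1+\rho^2)$ satisfies $\chi(\omega_0)=\rho$ and $1-\omega_0\ge\theta^2/2$. For $P=\sum_{i<d}\omega_0^iv^{[i]}$ we obtain
$$\|U_\rho v-P\|_4\le2^j\|B\|_6\cdot2\theta^{-2}e^{-d\theta^2/2}.$$
This is at most $2^{-j}\|B\|_6$ for $d=\lceil2\theta^{-2}\log(2\cdot4^j\theta^{-2})\rceil=(\Lambda'j)^{O(1)}$. $\square$

### A.4 Checking One Nonlinearity

The next proposition is the step that passes from Gaussian averages to a bound valid at every driver.

**Proposition 8.** *For every integer $R\ge1$ there are numbers $d=(\kappa R)^{O(1)}$ and $\tau=(\kappa R)^{O(1)}e^{-R}$ with the following property. Let $y:\mathbb R^n\to\mathbb R$ satisfy $[y]_j\le\Lambda^j$ everywhere for all $j\ge1$, and let $\psi$ be $\kappa$-smooth. Then there are polynomials $Y$ and $S$ of degree at most $d$ such that*
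$$\|y-Y\|_2\le\tau,\qquad\mathcal N_d(\psi(Y)-S)\le\tau.$$

*Proof.* Put
$$W=10^4\kappa\Lambda^2R,\qquad m=4\kappa WR,\qquad\bar y=\mathbb Ey,\qquad u=(y-\bar y)/W.$$
Then $W^2/\Lambda^2=2500m$, and (G2) gives
$$\|u\|_{6m}\le2\sqrt{6m}\,\Lambda/W\le1/10.\tag{10}$$

*Step 1: a polynomial in one variable.* Let $g(t)=\psi(\bar y+Wt)-\psi(\bar y)$, so that $|g(t)|\le\kappa W|t|$ for real $t$. By its Taylor series, $\psi$ extends holomorphically to the strip $|\operatorname{Im}\zeta|<1/\kappa$. The extension satisfies $|\psi(\zeta)-\psi(\operatorname{Re}\zeta)|\le1$ for $|\operatorname{Im}\zeta|\le1/(2\kappa)$.

Hence $|g|\le3\kappa W$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh(1/(4\kappa W))$. By Bernstein's estimate [25, Theorem 8.1], the $l$th Chebyshev coefficient of $g$ is at most $6\kappa We^{-l/(4\kappa W)}$ in absolute value.

Truncate the Chebyshev series at degree $m$ and write the result as $\sum_{l=0}^mc_lt^l$. The coefficients of the $l$th Chebyshev polynomial have absolute sum at most $3^l$. Summing the geometric series gives
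$$\max_{|t|\le1}\Big|g(t)-\sum_lc_lt^l\Big|\le24\kappa^2W^2e^{-R},\qquad\sum_l|c_l|\le30\kappa^2W^2\,3^m.\tag{11}$$

*Step 2: one polynomial for each power.* By Lemma 5, $[u^l]_j\le(1+|u|)^m(2\Lambda)^j$ for $1\le l\le m$ and $j\ge0$. By (10), the envelope $(1+|u|)^m$ has $L^6$ norm at most $2^m$. Lemma 7 with $j=5m+1$ supplies polynomials $P_1,\dots,P_m$ of degree at most $d_0=(\kappa R)^{O(1)}$ with
$$\|P_l-u^l\|_4\le10^{-m}.$$
Set $P_0=1$ and $d=2d_0$. For $2\le l\le m$, define the residual $Q_l=P_l-P_1P_{l-1}$, which has degree at most $d$. We have
$$Q_l=(P_l-u^l)-(P_1-u)P_{l-1}-u(P_{l-1}-u^{l-1}).$$
Hölder's inequality and (10) now give
$$\|Q_l\|_2\le4\cdot10^{-m},\qquad\|P_m\|_2\le2\cdot10^{-m}.\tag{12}$$

*Step 3: a pointwise bound.* Let $X=|P_m|+\sum_{l=2}^m|Q_l|$ and $\Gamma=31\kappa^2W^2$. We claim that, at every $\xi$,
$$\Big|g(P_1)-\sum_{l=0}^mc_lP_l\Big|\le\Gamma\,(e^{-R}+3^mX).\tag{13}$$

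Suppose first that $|P_1|\le1$. The identity $P_l-P_1^l=Q_l+P_1(P_{l-1}-P_1^{l-1})$ gives $|P_l-P_1^l|\le X$ for all $l$. Then (13) follows from (11).

Suppose next that $|P_1|>1$. Then $|P_{l-1}|\le|P_1P_{l-1}|\le|P_l|+|Q_l|$ for $2\le l\le m$. Descending from $l=m$ gives $|P_l|\le X$ for all $l\ge1$, and also $P_0=1<|P_1|\le X$. The left side of (13) is therefore at most $\kappa WX+X\sum_l|c_l|\le\Gamma3^mX$. This proves the claim.

Take $Y=\bar y+WP_1$ and $S=\psi(\bar y)+\sum_lc_lP_l$. Then $\|y-Y\|_2\le10^{-m}W$. By (12) and (13),
$$\mathcal N_d(\psi(Y)-S)\le\Gamma\big(e^{-R}+4m(3/10)^m\big).$$
Since $m\ge R$, both bounds are at most $\tau=5\Gamma me^{-R}$. $\square$

### A.5 Proof of Theorem 1

Let $F(\xi)=f(\langle b,z_L(\xi)\rangle)$. We construct a polynomial that is close to $F$ in $\mathcal N_d$, transfer this to the list of drivers, and then bound the bias of the chain.

*Step 1: a polynomial copy of the chain.* By Lemma 6 and $|a_i|\le1$, Proposition 8 applies to $y_{s,i}=\langle a_i,z_s\rangle$ with $\psi=\sigma_i$. Call the resulting polynomials $Y_{s,i}$ and $S_{s,i}$. It also applies to $\langle b,z_L\rangle$ with $\psi=f$, giving $Y_*$ and $S_*$. Since $\sigma_i$ is $\kappa$-Lipschitz,
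$$\|\sigma_i(y_{s,i})-S_{s,i}\|_2\le2\kappa\tau.$$
With $S_s=(S_{s,i})_{i\le M}$, define
$$\tilde z_0=0,\qquad\tilde z_{s+1}=(1-\eta)\tilde z_s+\eta A^\top S_s+\sqrt{2\eta}\,\xi_s.\tag{14}$$
This recursion is linear, so the coordinates of $\tilde z_s$ are polynomials of degree at most $d$. Subtracting (14) from (5) and using induction on $s$ gives $\big\||z_s-\tilde z_s|\big\|_2\le2\kappa M\tau$. Hence the polynomials $\langle a_i,\tilde z_s\rangle-Y_{s,i}$ and $\langle b,\tilde z_L\rangle-Y_*$ have $L^2$ norm at most $3\kappa M\tau$. Their degree is at most $d$, so the same bound holds in $\mathcal N_d$.

Let $e_{s,i}=S_{s,i}-\sigma_i(\langle a_i,\tilde z_s\rangle)$. Comparing both terms with $\sigma_i(Y_{s,i})$ gives
$$\mathcal N_d(e_{s,i})\le\tau+3\kappa^2M\tau\le4\kappa^2M\tau.$$
We can rewrite (14) as $\tilde z_{s+1}=\Psi(\tilde z_s)+\sqrt{2\eta}\,\xi_s+\eta A^\top e_s$. By (8), at every $\xi$,
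$$|z_L-\tilde z_L|\le\eta\sum_{s<L}(1-\eta/\kappa)^{L-1-s}\sum_{i=1}^M|e_{s,i}|.$$
Therefore $\mathcal N_d(|z_L-\tilde z_L|)\le4\kappa^3M^2\tau$. Finally,
$$|F-S_*|\le\kappa|z_L-\tilde z_L|+\kappa|\langle b,\tilde z_L\rangle-Y_*|+|f(Y_*)-S_*|,$$
so $\mathcal N_d(F-S_*)\le5\kappa^4M^2\tau$. Choose $R=\lceil C'\kappa\log(2M/\varepsilon)\rceil$ with $C'$ a large absolute constant. Then
$$\mathcal N_d(F-S_*)\le\varepsilon/4.\tag{15}$$
We may assume $d\ge\kappa+2$. Take $C$ large enough that $k\ge2d$.

*Step 2: transfer to the drivers.* Let $\nu$ be the empirical distribution of the drivers. If $Q$ has degree at most $k$, its Hermite expansion and the Cauchy–Schwarz inequality give
$$|\mathbb E_\nu Q-\mathbb EQ|\le\Delta_k\|Q-\mathbb EQ\|_2.\tag{16}$$
If $Q$ has degree at most $d$, apply (16) to $Q^2$ and use (G3):
$$\mathbb E_\nu|Q|\le\big(\|Q\|_2^2+\Delta_k\|Q\|_4^2\big)^{1/2}\le(1+3^d\Delta_k)\|Q\|_2.$$
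Thus (15) implies
$$\mathbb E_\nu|F-S_*|\le(1+3^d\Delta_k)\,\varepsilon/4,\qquad\|F-S_*\|_2\le\varepsilon/4.$$
By Lemma 6, $F$ is $\kappa^2$-Lipschitz, so (G2) gives $\|S_*-\mathbb ES_*\|_2\le1+\kappa^2$. Applying (16) to $S_*$, we conclude that
$$|\mathbb E_\nu F-\mathbb EF|\le\varepsilon/2+(3^d+1+\kappa^2)\Delta_k\le\varepsilon/2+2^k\Delta_k.\tag{17}$$

*Step 3: bias under Gaussian noise.* We use [9, Theorem 1] in the following form. If $\alpha I\preceq\nabla^2V\preceq\alpha'I$ and $\eta\le2/(\alpha+\alpha')$, then the law $p_L$ of $z_L$ satisfies, in the quadratic Wasserstein distance,
$$W_2(p_L,p)\le(1-\alpha\eta)^LW_2(p_0,p)+2(\alpha'/\alpha)\sqrt{\eta N}.$$
Here $\alpha=1/\kappa$, $\alpha'=2\kappa$, and $W_2(p_0,p)=v:=(\mathbb E_p|z|^2)^{1/2}$. Integration by parts and $|\nabla V(0)|\le\kappa\sqrt M$ give
$$N=\mathbb E_p\langle z,\nabla V(z)\rangle\ge v^2/\kappa-\kappa\sqrt M\,v,$$
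so $v\le\kappa^2(M+N)$. With the values of $\eta$ and $L$ in Algorithm 1, each of the two terms is at most $\varepsilon/(4\kappa)$. Since $f$ is $\kappa$-Lipschitz, $|\mathbb EF-\mathbb E_pf(\langle b,z\rangle)|\le\varepsilon/2$. Together with (17), this proves the theorem. $\square$

### A.6 Proof of Corollary 2

The $k$-point Gauss–Hermite rule integrates polynomials of degree at most $k$ exactly. Its nodes lie in $[-2\sqrt k,2\sqrt k]$. By the three-term recurrence, the univariate orthonormal Hermite polynomials of degree at most $k$ are bounded there by $(1+2\sqrt k)^k$.

Let $q$ be the least prime exceeding $\varepsilon^{-1}k\,\big(2(n+1)(1+2\sqrt k)\big)^k$. Choose a map $\iota$ from $\mathbb F_q$ to the nodes so that the fraction of elements sent to each node is within $1/q$ of its weight. Under the image of the uniform distribution, each univariate Hermite polynomial of degree $1,\dots,k$ has mean at most $\theta=k(1+2\sqrt k)^k/q\le1$ in absolute value.

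Take one driver for each $(c_0,\dots,c_{k-1})\in\mathbb F_q^k$, with $i$th coordinate
$$\iota(c_0+c_1i+\dots+c_{k-1}i^{k-1}),\qquad1\le i\le n.$$
Since $q>n$, any $k$ coordinates are independent under the uniform distribution on this list [17]. Each entry of $\phi_k$ is a product of at most $k$ nonconstant univariate Hermite polynomials in distinct coordinates. Its mean is therefore at most $\theta$ in absolute value. There are at most $(n+1)^k$ entries, so $2^k\Delta_k\le\varepsilon$.

The list has $q^k$ members, and $n$ is polynomial in $\kappa,M,N,1/\varepsilon$. This gives the stated size and time. The coordinates can be generated as they are needed, which gives the memory bound. $\square$

## B Proof of Theorem 3

Replace $J$ by $J-\lambda_NI$. This multiplies $Z$ by the known factor $e^{-\lambda_NN/2}$. We can then write
$$J=J_0+KK^\top,\qquad0\preceq J_0\preceq(1-\delta)I,\tag{18}$$
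where $K\in\mathbb R^{N\times r}$ and $\|K\|^2\le\lambda:=\lambda_1-\lambda_N$. We use only this decomposition. Conditioning on some variables changes the field and passes to a principal submatrix, so it preserves (18).

*The case $r=0$.* In the representation (4), $A=J^{1/2}$ has norm at most $1$. As observed in [2],
$$\nabla^2V=I-A\operatorname{diag}(\sigma_i')A\succeq I-J\succeq\delta I.$$
By (7), the model is $\kappa$-regular with $\kappa=\max(2,\lceil1/\delta\rceil)$, whatever the field. Corollary 2 and (4) therefore compute any single-variable conditional probability to additive error $\theta=\varepsilon/(10N)$ within the stated time.

We now use self-reducibility [16]. Choose $x_1^*,\dots,x_N^*$ in turn, each time taking a value whose estimated conditional probability $\hat p_i$ is at least $1/2$. The true conditional probability $p_i$ satisfies $|p_i/\hat p_i-1|\le2\theta$. Put
$$\hat Z=\exp\big(\tfrac12x^{*\top}Jx^*+h^\top x^*\big)\Big/\prod_i\hat p_i.$$
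Then $\hat Z/Z=\prod_ip_i/\hat p_i\in[1-\varepsilon,1+\varepsilon]$.

*The case $r\ge1$.* We integrate over the large directions on a grid, as in the randomized algorithm of [18]. Writing $Z(J,h)$ for the partition function,
$$Z(J,h)=\int_{\mathbb R^r}\Phi(v)\,dv,\qquad\Phi(v)=(2\pi)^{-r/2}e^{-|v|^2/2}\,Z(J_0,h+Kv).$$
The function $\Phi$ is a positive combination of Gaussian densities with identity covariance. Their centers are the points $K^\top x$, which have norm at most $\sqrt{\lambda N}$.

Let $B=\sqrt{\lambda N}+\sqrt{2\log(8r/\varepsilon)}$. The cube $[-B,B]^r$ carries all but a fraction $\varepsilon/4$ of the integral. On this cube, each partial derivative of $\log\Phi$ is at most $2B$ in absolute value. The midpoint rule with mesh at most $\varepsilon/(10rB)$ thus computes the integral over the cube within a factor $e^{\pm\varepsilon/10}$.

This rule needs $(N(2+\lambda)/\varepsilon)^{O(r)}$ points. At each point we evaluate $\Phi$ to relative error $\varepsilon/4$ by the case $r=0$. The total relative error is at most $\varepsilon$. $\square$

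## C Proof of Theorem 4

Let $\phi(x)\in\{0,1\}^{m-1}$ list the indicators of all patterns on all sets of $\ell$ variables. We use Carathéodory's theorem in its constructive form. Given a nonnegative combination of vectors in $\mathbb R^{m-1}$, Gaussian elimination finds, in polynomial time, a nonnegative combination of at most $m$ of them with the same sum and the same total weight. This carries out the reduction of $w$ in Step 2.

*Construction of $\hat\pi$.* We alternate branching and reduction, as in the recombination method of [19]. Let $\theta=1/(3\cdot2^\ell Nt^2)$. For an assignment $y$ to the first $i$ variables, put $v(y)=\mathbb E_\pi[\phi(x)\mid y]$.

Each nonzero entry of $v(y)$ is, up to a known factor, a ratio of two partition functions of machines satisfying (18). The same holds for $\pi(x_{i+1}=1\mid y)$. Appendix B with $\varepsilon=\theta/3$ computes these numbers to additive error $\theta$, and we clip the estimates to $[0,1]$. Let $\hat v(y)$ be the estimate of $v(y)$.

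Start with unit mass on the empty assignment. At stage $i$, split each atom in two according to the estimated conditional law of $x_{i+1}$. Then reduce to at most $m$ atoms, preserving the total mass and the mean of $\hat v$.

Splitting changes each entry of the mean of $v$ by at most $\theta$, since splitting with the exact probabilities would preserve it. Reduction changes each entry by at most $2\theta$. The mean of $v$ is $\mathbb E_\pi\phi$ at the start and $\mathbb E_{\hat\pi}\phi$ after $N$ stages. Hence, for $|S|=\ell$,
$$d_v(\hat\pi^S-\pi^S)\le2^{\ell-1}\cdot3N\theta=\frac1{2t^2}.$$

*The error bound.* The total mass of $w$ is always $2m$. Between executions of Step 2, its support lies in the union of two sets of size at most $m$. So its largest atom has mass at least $1$, and Step 4 keeps $w$ nonnegative.

Let $\hat\pi_t$ be the distribution in use at time $t$, and let $w_t$ be the weights after $t$ iterations. The reductions preserve marginals, so summing Step 4 gives, for $|S|\le\ell$,
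$$T(P_T^S-\pi^S)=w_0^S-w_T^S+\sum_{t=1}^T(\hat\pi_t^S-\pi^S).$$
The distribution computed at time $2^j$ is used for at most $2^j$ steps. Therefore
$$T\,d_v(P_T^S-\pi^S)\le2m+\sum_{j\ge0}\frac{2^j}{2\cdot4^j}=2m+1\le4N^\ell+3,$$
where we used $2^\ell\binom N\ell\le2N^\ell$.

*Cost.* Step 2 is executed at most $1+\log_2T$ times. Each execution uses $O(Nm^2)$ partition functions and $N^{O(\ell)}$ other operations. Steps 3 and 4 take $N^{O(\ell)}$ operations per sample. Only $O(m)$ atoms and their feature vectors are stored, in addition to the working memory of Corollary 2. $\square$
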